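# The Price of Natural Colors: A Tight Bound for Deterministic Parity Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

An omega-regular language gives every infinite word a natural color, and its chain of co-Büchi automata (COCOA) sorts the words by this color. Ehlers and Khalimov use natural colors to translate LTL into deterministic parity automata (DPA). Their DPA is only guaranteed to reproduce the parity of the natural color. We ask how many states are needed to reproduce the color itself.

For nondeterministic Büchi automata with $n$ states, the worst-case answer is $2^{\Theta(n^2)}$, whereas ordinary determinization costs $2^{\Theta(n\log n)}$. The lower bound holds over six letters, for languages with one suffix language and four natural colors whose ordinary DPAs and COCOA need only $2^{O(n)}$ states. It already applies to deterministic co-Büchi automata for the second COCOA level. The upper bound holds for every Büchi automaton, regardless of the alphabet and the number of colors. In particular, LTL and LDL formulas have naturally colored DPAs of doubly exponential size.

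## 1 Introduction

A parity automaton does more than accept or reject a word: it assigns the word a color. This color usually depends on the automaton. Ehlers and Schewe [2] defined a *natural color* that depends only on the language, and obtained from it a canonical representation, the chain of co-Büchi automata (COCOA). Its $\ell$th automaton recognizes the words of natural color at least $\ell$.

Ehlers and Khalimov [1] turned this notion into a translation from LTL and linear dynamic logic (LDL) to COCOA and DPA. They first build Büchi automata for the language and its complement, and then construct the COCOA level by level. Their DPA tries to follow the deepest level that accepts the input. It may settle on a shallower level of the same parity, which suffices for acceptance but loses the natural color.

Call a DPA *naturally colored* if it gives every word its natural color. Such a DPA is a deterministic monitor for all COCOA levels at once. One can be obtained by determinizing the levels and taking their product [3, Prop. 4.2]. That construction is exponential in the size of the COCOA, so for LTL it gives a triply exponential bound. This leads to the question: "*How large must a naturally colored DPA be, and can it be as small as the automata of Safra's construction?*"

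In this paper, we determine the answer for nondeterministic Büchi automata (NBA) with $n$ states: it is $2^{\Theta(n^2)}$. Thus the DPA of [1] can be replaced by a naturally colored one of doubly exponential size. However, no construction achieves natural colors within Safra's bound $2^{O(n\log n)}$ in the size of an NBA for the language. Our bounds concern numbers of states, not running times.

**Lower bound.** We give an NBA with $n=21r+1$ states over six letters for which every naturally colored DPA has at least $2^{(n-1)^2/63}$ states (Theorem 7). The NBA follows a single trail through a sequence of relations. The natural color, in contrast, depends on whether *some* trail could have been followed safely. A small DPA confuses many relations, and a shattering argument turns this confusion into two words with different natural colors that the DPA treats alike.

**NBA → naturally colored DPA.** The matching construction (Theorem 17) cannot afford a separate reachability matrix for each of the linearly many levels. It uses one tree, which refines a set of states only where the stored matrix has identical columns. Every infinite path is eventually caught by a node of this tree, and a monitor reports flows between the nodes. Natural colors have certificates that are threshold conditions on these flows. Threshold conditions are determined by their row and column sums, so all levels together need only $O(n^2)$ bits.

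**Paper structure.** Section 2 fixes notation. Section 3 proves the lower bound, and Section 4, which is independent of it, proves the upper bound. Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and set $\max\emptyset=0$.

### 2.1 Automata NBA, DPA, DCA

Acceptance is transition-based, and the size of an automaton is its number of states. An NBA $(\Sigma,Q,Q_0,\delta,F)$, with $F\subseteq\delta$, accepts the words that have a run using $F$ infinitely often. A DPA is a complete deterministic automaton whose transitions carry colors from $\mathbb N$. The *dominating color* of a word is the least color occurring infinitely often on its run, and the word is accepted if this color is even. A deterministic co-Büchi automaton (DCA) is a DPA with colors in $\{1,2\}$.

**Fact 1** ([5, 6]). *Every NBA with $n$ states has an equivalent DPA with $2^{O(n\log n)}$ states and $O(n)$ colors.*

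### 2.2 Natural colors

For $s\subseteq\Sigma^\omega$ and $u\in\Sigma^*$, let $s\cdot u=\{w\mid uw\in s\}$. The sets $L\cdot u$ are the *suffix languages* of $L$. Let $J\subseteq\mathbb N$ be infinite. An *injection* into $w=a_0a_1\ldots$ at $J$ is a word obtained by inserting, before each $a_j$ with $j\in J$, a possibly empty word $u_j$ with $L\cdot a_0\ldots a_{j-1}u_j=L\cdot a_0\ldots a_{j-1}$.

Following [1], the *levels* of $L$ are defined by $L^0=\Sigma^\omega$ and the following rule. A word $w\in L^{\ell-1}$ belongs to $L^\ell$ if, for every infinite $J$, some injection $w'$ into $w$ at $J$ satisfies
$$w'\in L^{\ell-1}\quad\text{and}\quad(w'\in L\iff\ell\text{ is even}).$$
The *natural color* of $w$ is the largest $\ell$ with $w\in L^\ell$. A DPA is *naturally colored* for $L$ if the dominating color of every word equals its natural color.

**Fact 2** ([2]; see also [3, Sec. 4]). *Let $L$ have a DPA with $m$ states and $c$ colors. Then at most $c$ of the levels $L^1,L^2,\ldots$ are nonempty, and each has a history-deterministic co-Büchi automaton with at most $m$ states. A word is in $L$ if and only if its natural color is even.*

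### 2.3 Shattering

A family $\mathcal P$ of sets *shatters* a set $Z$ if every subset of $Z$ equals $P\cap Z$ for some $P\in\mathcal P$. We use Pajor's form of the Sauer–Shelah lemma.

**Fact 3** ([10]). *A family $\mathcal P$ of subsets of a finite set shatters at least $|\mathcal P|$ sets.*

## 3 Lower bound for translating NBA into naturally colored DPA

### 3.1 The languages

Fix $r\ge1$, and call the elements of $[21r]$ *positions*. The alphabet consists of $\#$ and five letters, each of which denotes a relation on positions:

- $\mathsf{rot}$ is the cyclic shift, and $\mathsf{swap}$ is the transposition of $1$ and $2$;
- $\mathsf{add}$ is the identity together with the pair $(1,2)$;
- $\mathsf{del}$ is the identity without the pair $(1,1)$;
- $\mathsf{bomb}$ is the identity.

A *trail* on a $\#$-free word $a_0a_1\ldots$ is a sequence of positions $p_0p_1\ldots$ such that each $(p_i,p_{i+1})$ is in the relation of $a_i$. It *explodes* if $p_i=1$ and $a_i=\mathsf{bomb}$ for some $i$.

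The letters $\mathsf{rot}$ and $\mathsf{swap}$ generate all permutations. By conjugation we obtain words $\mathsf{add}(i,j)$ for $i\ne j$, $\mathsf{del}(i)$, and $\mathsf{bomb}(i)$, which act like the corresponding letters with $i,j$ in place of $1,2$.

A *block* of a word is a factor between two consecutive occurrences of $\#$. A block is *explosive* if one of its prefixes has an exploding trail from position $1$. It is *connected* if it has a trail from $1$ to $1$. Let $L_r$ consist of the words with infinitely many blocks in which infinitely many blocks are explosive or almost all blocks are connected.

Membership in $L_r$ does not depend on finite prefixes. Hence $L_r$ has one suffix language, and arbitrary words may be injected.

**Lemma 4.** *The language $L_r$ has an NBA with $21r+1$ states, and a DPA with $2^{21r}+1$ states and four colors.*

*Proof.* The NBA has the positions as states, together with an initial state $0$. State $0$ loops on every letter and may move to $1$ on $\#$. Positions follow the relations of the letters other than $\#$. There are two further transitions, and they are the only accepting ones: $1\to0$ on $\mathsf{bomb}$, and $1\to1$ on $\#$.

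A run that leaves and re-enters $0$ infinitely often exists exactly when infinitely many blocks are explosive. An accepting run that eventually avoids $0$ exists exactly when there are infinitely many blocks and almost all are connected.

The DPA stores the set of positions reached from $1$ since the last $\#$, or $\top$ if such a trail has exploded. The letter $\#$ leads to $\{1\}$. It has color $0$ from $\top$, color $2$ from a set containing $1$, and color $1$ otherwise. All other letters have color $3$. ∎

### 3.2 Safe and doomed words

An infinite $\#$-free word is *safe* if it has an infinite trail $p_0p_1\ldots$ such that no trail from $p_0$ on a prefix of the word explodes.

A nonempty finite $\#$-free word $u$ is *deadly* if the following holds: whenever $u$ has a trail from $p$, some prefix of $u$ has an exploding trail from $p$. An infinite concatenation of deadly words is *doomed*.

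**Lemma 5.** *All natural colors for $L=L_r$ lie in $\{0,1,2,3\}$. Safe words have natural color $3$, and doomed words have natural color $1$.*

*Proof.* We use one observation repeatedly. Given infinitely many disjoint factors of $w$, let $J$ be the set of their starting points. Then every injection at $J$ leaves these factors intact.

*Level 1.* If $w$ has infinitely many explosive blocks, preserve infinitely many of them together with their delimiters. All resulting injections are in $L$, so $w\notin L^1$.

Otherwise, given $J$, inject $\mathsf{del}(1)\cdots\mathsf{del}(21r)$ everywhere. No trail crosses this word, so no block becomes explosive. The result has finitely many blocks or infinitely many disconnected ones, so it is not in $L$.

Hence $L^1$ consists of the words with finitely many explosive blocks. Consequently, $L\cap L^1$ consists of the words with infinitely many blocks, almost all of which are connected and not explosive.

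*Safe words.* Let $w$ be safe with trail $p_0p_1\ldots$. Since it is $\#$-free, $w\in L^1\setminus L$. At each $j\in J$, inject a permutation word that moves $p_j$ to $1$, then $\#$, and then a word for the inverse permutation.

Every resulting block is connected. An explosive block would give an exploding trail from some $p_j$ in $w$, and hence from $p_0$. So the injection is in $L\cap L^1$, and $w\in L^2$. Since $w\notin L$, empty injections show that $w\in L^3$.

*Doomed words.* A doomed word is in $L^1$. Preserve all its deadly factors. If the injection has infinitely many blocks, then infinitely many of them contain a deadly factor, and such a block is explosive if it is connected. Thus the injection is not in $L\cap L^1$, and the doomed word is not in $L^2$.

*Level 4.* By preserving disconnected blocks, we see that a word of $L^2$ has only finitely many of them. Hence every word of $L^2\setminus L$ has finitely many blocks. Injections do not remove letters, so every word of $L^3$ has finitely many blocks too. Therefore $L^3\cap L=\emptyset$, which gives $L^4=\emptyset$. ∎

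### 3.3 Hiding a trail

Let $X=\{r+1,\dots,21r\}$. A *table* is a tuple $(P_1,\dots,P_r)$ of subsets of $X$, called *rows*, each of size at least $10r$. There are at least $2^{(20r-1)r}$ tables.

**Lemma 6.** *Let $\mathcal C$ be a set of more than $2^{11r^2}$ tables. Then there are $Y\subseteq X$ and distinct $z_1,\dots,z_r\in X\setminus Y$ such that:*

*(a) in some table of $\mathcal C$, every row meets $Y$;*

*(b) for every $j\in[r]$, some table of $\mathcal C$ has a row $P$ with $P\cap(Y\cup\{z_1,\dots,z_r\})=\{z_j\}$.*

*Proof.* Let $\mathcal P$ be the family of all rows occurring in $\mathcal C$. Since $|\mathcal C|\le|\mathcal P|^r$, Fact 3 shows that $\mathcal P$ shatters more than $2^{11r}$ sets.

Fix a table $M\in\mathcal C$. At most $r2^{10r}$ subsets of $X$ miss some row of $M$. At most $2^{20rH(1/10)}\le2^{10r}$ subsets have fewer than $2r$ elements, where $H$ is the binary entropy function. Since $(r+1)2^{10r}\le2^{11r}$, some shattered set $Z$ has at least $2r$ elements and meets every row of $M$.

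Form $Y$ by choosing one element of $Z$ from each row of $M$, and choose $z_1,\dots,z_r$ in $Z\setminus Y$. Then $M$ witnesses (a), and shattering gives (b). ∎

**Theorem 7.** *For every $r\ge1$, the language $L_r$ over six letters has an NBA with $n=21r+1$ states, one suffix language, and natural colors in $\{0,1,2,3\}$. It has a DPA and a COCOA with $2^{O(n)}$ states. Every naturally colored DPA for $L_r$, and every DCA for its level $L_r^2$, has at least*
$$2^{7r^2}=2^{(n-1)^2/63}$$
*states.*

*Proof.* The first two sentences follow from Lemmas 4 and 5 and Fact 2. Let $\mathcal D$ be an automaton of either kind. By Lemma 5, its dominating color is at least $2$ on safe words and at most $1$ on doomed words. Suppose that $\mathcal D$ has fewer than $2^{7r^2}$ states.

For a table $M=(P_1,\dots,P_r)$, define
$$\mathsf{load}(M)=\prod_{y\in X}\mathsf{del}(y)\ \prod_{g\in[r],\,y\in P_g}\mathsf{add}(g,y)\ \prod_{g\in[r]}\mathsf{del}(g).$$
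Its trails lead exactly from each $g\in[r]$ to the elements of $P_g$, and it contains no bomb. For $Y$ and $z_1,\dots,z_r$ as in Lemma 6, define
$$\mathsf{test}=\prod_{y\in Y}\mathsf{bomb}(y)\ \prod_{j\in[r]}\mathsf{add}(z_j,j)\ \prod_{y\in X}\mathsf{del}(y).$$
Starting from a set $P\subseteq X$, its trails reach exactly $\{j\mid z_j\in P\}$. A trail from $P$ on a prefix of $\mathsf{test}$ can explode exactly when $P$ meets $Y$.

We define states $q_0,q_1,\ldots$ of $\mathcal D$, starting with the initial state. Given $q_i$, classify the tables $M$ by the state reached from $q_i$ on $\mathsf{load}(M)$, and by whether a color at most $1$ occurs on the way. Some class $\mathcal C_i$ has more than
$$2^{(20r-1)r-7r^2-1}\ge2^{11r^2}$$
tables. Lemma 6, applied to $\mathcal C_i$, gives a word $\mathsf{test}_i$. All words $\mathsf{load}(M)\,\mathsf{test}_i$ with $M\in\mathcal C_i$ lead from $q_i$ to the same state, which we call $q_{i+1}$. They also agree on whether a color at most $1$ occurs.

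Hence the words
$$\mathsf{load}(M_0)\,\mathsf{test}_0\ \mathsf{load}(M_1)\,\mathsf{test}_1\ \ldots\qquad(M_i\in\mathcal C_i)$$
either all have dominating color at most $1$, or all have dominating color at least $2$. We show that one of them is doomed and another is safe.

Choosing every $M_i$ by Lemma 6(a) makes every factor $\mathsf{load}(M_i)\,\mathsf{test}_i$ deadly. This gives a doomed word.

By Lemma 6(b), for every $i$ and every $j\in[r]$ there are $\varphi_i(j)\in[r]$ and $M_{i,j}\in\mathcal C_i$ with the following property. On $\mathsf{load}(M_{i,j})\,\mathsf{test}_i$, the position $\varphi_i(j)$ reaches exactly $\{j\}$, and no trail from it on a prefix explodes. By König's lemma, there are $g_0,g_1,\ldots\in[r]$ with $g_i=\varphi_i(g_{i+1})$ for all $i$. Choosing $M_i=M_{i,g_{i+1}}$ gives a safe word, whose trail passes through $g_0,g_1,\ldots$. This is a contradiction. ∎

## 4 Translating NBA into naturally colored DPA

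Fix an NBA $\mathcal A=(\Sigma,Q,Q_0,\delta,F)$ with $n$ states and language $L$. It has at most $2^n$ suffix languages. By Facts 1 and 2, its largest natural color $k$ is $O(n)$.

We first describe natural colors in terms of loops. We then build a deterministic machine whose cycles determine the natural color. Finally, we turn this machine into a DPA.

### 4.1 Natural colors of loops

Call the elements of $V=Q\times\{0,1\}$ *vertices*. The *profile* $\langle a\rangle$ of a letter $a$ is a relation on $V$. For each $(q,a,q')\in\delta$, it contains $((q,i),(q',i))$ for $i=0,1$. If the transition is accepting, it also contains $((q,0),(q',1))$.

The profile $\langle u\rangle$ of a word is the composition of the profiles of its letters. We write $p\cdot u$ and $Z\cdot u$ for the images of a vertex and a set under $\langle u\rangle$. A *path* on a word is a sequence of vertices following the profiles of its letters. A word $u$ is *idempotent* if $\langle uu\rangle=\langle u\rangle$. Every word has an idempotent power.

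A *loop* at a suffix language $s$ is a nonempty word $u$ with $s\cdot u=s$. It is *positive* if $u^\omega\in s$, and *negative* otherwise. It *has the sign of* $\ell$ if it is positive and $\ell$ is even, or negative and $\ell$ is odd.

Let $Q_s$ be the set of states whose language is contained in $s$. The union of these languages is $s$, and loops at $s$ lead from $Q_s$ into $Q_s$. Therefore:

- a loop $u$ is positive if and only if $(q,1)\in(q,0)\cdot u^j$ for some $q\in Q_s$ and $j\ge1$;
- if the loops $u_1,u_2,\ldots$ all have the profile of $u$, then $u_1u_2\ldots\in s$ if and only if $u$ is positive.

**Definition 8.** Let $G_s^0$ be the set of all loops at $s$. For $\ell\ge1$, a loop $u$ belongs to $G_s^\ell$ if there are words $x,y$, each empty or a loop at $s$, such that $xuy$ has the sign of $\ell$ and all its positive powers are in $G_s^{\ell-1}$.

By induction, membership of a loop in $G_s^\ell$ depends only on its profile. Moreover, $xuy\in G_s^\ell$ implies $u\in G_s^\ell$ for such $x,u,y$. We call this *factor closure*. It implies $G_s^\ell\subseteq G_s^{\ell-1}$.

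**Lemma 9.** *Let $w=u_0u_1u_2\ldots$ and $s=L\cdot u_0$, where $u_1,u_2,\ldots$ are idempotent loops at $s$ with the same profile. Then $w\in L^\ell$ if and only if $u_1\in G_s^\ell$.*

*Proof.* We use induction on $\ell$. The case $\ell=0$ is trivial.

Suppose $u_1\in G_s^\ell$, witnessed by $z=xu_1y$. Then $w\in L^{\ell-1}$ by induction. Given $J$, choose infinitely many of its points that lie in distinct factors $u_i$ with $i\geq1$. If such a point splits $u_i$ as $u'u''$, inject $u''yxu'$ there. This preserves the suffix language and replaces $u_i$ by $u_iyxu_i$. Inject nothing at the other points.

After a prefix leading to $s$, the result $w'$ is a concatenation of loops with profile $\langle z\rangle$. So $w'\in L$ exactly when $\ell$ is even. Group these loops so that each group has the profile of an idempotent power of $z$. Induction then gives $w'\in L^{\ell-1}$. Hence $w\in L^\ell$.

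Conversely, suppose $w\in L^\ell$, and let $J$ consist of the starting points of $u_1,u_2,\ldots$. We obtain $w'=u_0x_1u_1x_2u_2\ldots\in L^{\ell-1}$, where each $x_i$ is empty or a loop at $s$, and $w'\in L$ exactly when $\ell$ is even.

By Ramsey's theorem, a suffix of the sequence $x_1u_1,x_2u_2,\ldots$ can be grouped into idempotent loops with the same profile. Let $z$ be one of them. It has the sign of $\ell$. By induction, $z$ and its powers are in $G_s^{\ell-1}$. It has the form $xu_iy$, so $u_i\in G_s^\ell$, and hence $u_1\in G_s^\ell$. ∎

Next we show that membership in $G_s^\ell$ has a threshold certificate. A pair of functions $f,g:V\to\mathbb N$ *bounds* a word $u$ if $f(p)\ge g(p')$ for all $(p,p')\in\langle u\rangle$.

**Lemma 10.** *Every $u\in G_s^\ell$ is bounded by a pair $(f,g)$ with the following property. If a loop $u'$ at $s$ is bounded by $(f,g)$ and $\langle u'\rangle\supseteq\langle u\rangle$, then $u'\in G_s^\ell$.*

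*Proof.* A function $\phi:V\to\mathbb N$ *descends* along a word if $(\phi,\phi)$ bounds that word. It is *layered* if $\phi(q,0)\le\phi(q,1)$ for all $q$. If $\phi$ is layered, then so is $p\mapsto\max\phi(p\cdot v)$ for every word $v$. Indeed, $(q',j)\in(q,0)\cdot v$ implies $(q',1)\in(q,1)\cdot v$.

We prove the lemma by induction, with the extra claim that $g$ is layered. For $\ell=0$, take $f=g=0$.

For $\ell>0$, let $z=xuy$ be a witness. By extending $y$, we may assume that $z$ is idempotent. Let $(f_0,g_0)$ be the pair given by induction for $z\in G_s^{\ell-1}$. Define two functions on $V$:

- $\rho_1(p)=\max g_0(p\cdot z)$;
- $\rho_2(p)$ is the number of vertices reachable from $p$, including $p$, in the graph $\langle z\rangle\cup\{((q,1),(q,0))\mid q\in Q\}$.

Both are layered and descend along $z$, and $\rho_1\le f_0$.

If $z$ is negative, then $\rho_2(q,0)<\rho_2(q,1)$ for every $q\in Q_s$. Otherwise $(q,1)$ would be reachable from $(q,0)$ in this graph. Projecting that path to $Q$ would give a cycle of $\mathcal A$ at $q$, on a power of $z$, containing an accepting transition.

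Put $\rho=(2n+1)\rho_1+\rho_2$, and define
$$f(p)=\min\{\rho(p')\mid p\in p'\cdot x\},\qquad g(p)=\max\rho(p\cdot y),$$
where an empty minimum is $\max\rho(V)$. Then $g$ is layered. Moreover, $(f,g)$ bounds a word $u'$ if and only if $\rho$ descends along $xu'y$. In particular, it bounds $u$.

Let $u'$ be as in the statement, and put $z'=xu'y$. Then $\langle z'\rangle\supseteq\langle z\rangle$, and $\rho$ descends along $z'$. If $z$ is positive, so is $z'$. If $z$ is negative, then $\rho(q,0)<\rho(q,1)$ for $q\in Q_s$, so $z'$ is negative.

It remains to consider the powers of $z'$. The function $\rho_1=\lfloor\rho/(2n+1)\rfloor$ also descends along $z'$. If $p'\in p\cdot z'^j$ and $p''\in p'\cdot z$, then
$$g_0(p'')\le\rho_1(p')\le\rho_1(p)\le f_0(p).$$
Thus $(f_0,g_0)$ bounds $z'^jz$, whose profile contains $\langle z\rangle$. Induction and factor closure give $z'^j\in G_s^{\ell-1}$ for all $j\ge1$. Hence $u'\in G_s^\ell$. ∎

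### 4.2 Column trees

A *column tree* is a rooted tree in which each node $x$ has a nonempty set $N_x\subseteq V$ and a map $\mathit{col}_x:N_x\to2^V$. The root has the set $V$.

- If $|N_x|=1$, then $x$ is a leaf and $\mathit{col}_x(p)=\{p\}$.
- Otherwise, $\mathit{col}_x$ is not constant. For each of its values $\alpha$, the node has one child, with *tag* $\alpha$ and set $\mathit{col}_x^{-1}(\alpha)$.

A column tree has fewer than $4n$ nodes, and two nodes sharing a vertex lie on a common branch. We put
$$K_x=\{p\in N_x\mid\mathit{col}_x(p)\ne\emptyset\}.$$
This set is never empty. The *fresh tree* on a set $N$ has a root with set $N$ and map $p\mapsto\{p\}$. Its children, if any, are singleton leaves.

On a letter $a$, the tree is updated from the top, starting with the root and the new set $V$. To update a node $x$ with new set $N'$, compute for each $p'\in N'$
$$\mathit{col}'(p')=\bigcup\{\mathit{col}_x(p)\mid p\in N_x,\ (p,p')\in\langle a\rangle\}.$$

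- If $\mathit{col}'$ is constant, then $x$ *restarts*. Its proper descendants are deleted, and it becomes the root of the fresh tree on $N'$. The restart is a *flash* if the constant is nonempty, and is *void* otherwise.
- Otherwise, $x$ receives $N'$ and $\mathit{col}'$. For each value $\alpha$ of $\mathit{col}'$, the old child with tag $\alpha$ is updated with the new set $\mathit{col}'^{-1}(\alpha)$. If there is no such child, a fresh tree on this set is attached. The other old children are deleted with their subtrees.

Thus $\mathit{col}_x(p)$ is the set of vertices, at the last restart or creation of $x$, from which a path inside $N_x$ leads to $p$.

The nodes are kept in a list, and the *name* of a node is its place in the list. In each step, deleted nodes and nodes with a void restart are removed from the list. The latter, and all new nodes, are then appended in a fixed way.

The *index* $d$ of the step is the least removed name, or the old length of the list plus one if nothing is removed. Names below $d$ denote the same nodes before and after the step. Using primes for new values, we have
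$$K'_x\subseteq K_x\cdot a\qquad\text{for }x<d.\tag{1}$$

For a run on an infinite word, we write $K_x(i)$, and similarly for other data, for the value after $i$ letters. A node flashes *at time $i$* if it flashes on the $i$th letter.

**Lemma 11.** *Let $\pi$ be an infinite path on a word, and let $m+1$ be the least index occurring infinitely often in a run of the tree on this word. Then some node, whose name is eventually a fixed $y\le m$, satisfies the following:*

*(a) $y$ flashes infinitely often, and $\pi(i)\in K_y(i)$ for all large $i$;*

*(b) for all sufficiently late consecutive flash times $i<i'$ of $y$, every vertex of $K_y(i')$ is reached from $\pi(i)$ by a path inside $N_y$.*

*Proof.* Call a node *faithful* if, from some time on, it is never deleted and its set contains $\pi(i)$. The root is faithful.

Suppose a faithful node $x$ restarts only finitely often. Then $\mathit{col}_x(\pi(i))$ is eventually nondecreasing, and so eventually equals a fixed $\alpha$. The child with tag $\alpha$ is then faithful. Since depth is bounded, some faithful node $y$ restarts infinitely often.

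After a late restart, $\mathit{col}_y(\pi(i))$ stays nonempty. Hence $\pi(i)\in K_y(i)$, and all further restarts are flashes. The node is never again removed from the list, so its name stabilizes. From then on all indices exceed that name, which gives $y\le m$.

At the flash time $i'$, the map $\mathit{col}'$ is constant, and its value at $\pi(i')$ contains $\pi(i)$. This proves (b). ∎

### 4.3 Monitoring flows between nodes

We now detect which nodes feed which other nodes infinitely often.

**Definition 12** (machine $\mathcal T$). A state of $\mathcal T$ consists of a suffix language, a column tree with its list, and three sets for every name $x$:
$$R_x\subseteq V,\qquad S_x\subseteq V,\qquad I_x\subseteq[x-1].$$
Initially, the language is $L$, the tree is fresh, $R_x=S_x=K_x$, and $I_x=\emptyset$. We keep only reachable states.

On a letter $a$, the machine updates the language and the tree. Let $d$ be the index of the step, and let $K_x$ denote the new sets. The machine then performs five operations.

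1. Replace every $R_x$ by $R_x\cdot a$, and every $S_x$ by $S_x\cdot a$.
2. For each old name $x\ge d$ and each $v\in I_x$, add $S_x$ to $R_v$. Then set $R_x=S_x=K_x$ and $I_x=\emptyset$ for every name $x\ge d$ of the new list.
3. Emit the *event* $(v,x)$ for all $v,x<d$ such that $x$ flashes and $K_x\subseteq R_v$.
4. Consider each $x$ for which an event $(v,x)$ with $v<x$ and $v\notin I_x$ was emitted. Add $S_x$ to $R_{v'}$ for all $v'\in I_x$, and set $S_x=K_x$. Then add to $I_x$ all $v<x$ for which $(v,x)$ was emitted.
5. For each $v<d$, remove from $R_v$ every $K_x$ for which $(v,x)$ was emitted. Then add $K_v$ to $R_v$.

The three sets have the following roles.

- $R_v$ holds vertices reached from $v$ whose flow is still to be reported. A reported flow is removed, so that it is not reported forever.
- The receiving node $x$ may be short-lived, and the flow may be on its way elsewhere. So $x$ remembers its sources in $I_x$ and the vertices it reaches in $S_x$. It hands these vertices back when it loses its name.
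- One set $S_x$ serves all sources. It is renewed whenever $I_x$ grows, which happens only finitely often while $x$ keeps its name.

By (1), the inclusion $K_x\subseteq R_x\cap S_x$ holds in every state. A state consists of a suffix language, $O(n)$ sets of $O(n)$ bits each, and the shape and order of the tree. Hence $\mathcal T$ has $2^{O(n^2)}$ states.

A *$\mathcal T$-loop* at a state $t$ is a nonempty word leading from $t$ to $t$. It is a loop at the suffix language of $t$, which we denote by $s$. Its *depth* is the least index of its steps minus one.

On a $\mathcal T$-loop of depth at least $m$, the names in $[m]$ denote fixed nodes. Their sets $I_x$ cannot shrink, so they are constant, and operation 4 never applies to them. For $v\in[m]$, put
$$W_v=R_v\cup\bigcup\{S_x\mid x>m,\ v\in I_x\}.$$
Consider one step of such a loop, on a letter $a$. Then:

- **(W1)** $W'_v\subseteq W_v\cdot a$.
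- **(W2)** If $(v,x)$ is emitted, then $K'_x\subseteq W_v\cdot a$.
- **(W3)** Every vertex of $(W_v\cdot a)\setminus W'_v$ lies in some $K'_x$ such that $x\le m$ and $(v,x)$ is emitted.

Indeed, operation 1 turns $W_v$ into $W_v\cdot a$. Operations 2 and 4 only redistribute this set. If operation 5 removes $K'_x$ from $R_v$ for some $x>m$, then $v\in I'_x$ and $K'_x\subseteq S'_x$, so nothing leaves $W_v$. Finally, $K'_v\subseteq W_v\cdot a$ by (1).

**Lemma 13.** *Let $u$ be an idempotent $\mathcal T$-loop at $t$ of depth exactly $m$. With all sets taken in $t$:*

*(a) for every $(p,p')\in\langle u\rangle$, there is $v\in[m]$ with $K_v\subseteq p\cdot u$ and $p'\in K_v\cdot u$;*

*(b) $W_v\subseteq K_v\cdot u$ for every $v\in[m]$.*

*Proof.* We run $\mathcal T$ from $t$ on $u^\omega$.

(a) By idempotence and the pigeonhole principle, there is a vertex $c$ with $(p,c),(c,c),(c,p')\in\langle u\rangle$. Apply Lemma 11 to a path that visits $c$ after every copy of $u$, and let $v$ be the resulting name. Part (a) of that lemma gives $c\in K_v$. Part (b), together with (1) and idempotence, gives $K_v\subseteq c\cdot u$. Both claims follow.

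(b) Let $D(i)$ be the image of $K_v(0)$ under the first $i$ letters. By (1), $K_v(i)\subseteq D(i)$. A *ticket* at time $i$ is a pair $(p,h)$ with $p\notin D(i)$ such that either

- $h=0$ and $p\in R_v(i)$, or
- $h>m$, $v\in I_h(i)$, and $p\in S_h(i)$.

We call $h$ its *holder*. Suppose (b) fails for $v$. Then there is a ticket after every copy of $u$. We derive a contradiction in three steps.

*Claim 1: Every ticket $(p',h')$ at time $i+1$ has a parent ticket $(p,h)$ at time $i$, where $p$ is a predecessor of $p'$. The parent can be chosen so that, if $h'\ne0$, then $h'$ is below the index of the step, and either $h=h'$, or $h'$ flashes at time $i+1$ and $p'\in K_{h'}(i+1)$.*

By (W1), $p'$ has a predecessor in $W_v(i)$, and none of its predecessors is in $D(i)$. So a parent exists. If $h'\ne0$, then $I_{h'}(i+1)\ne\emptyset$, so $h'$ is below the index. If $v\in I_{h'}(i)$, then $S_{h'}(i+1)$ is contained in the image of $S_{h'}(i)$, and we can take $h=h'$. Otherwise operation 4 applied to $h'$, which gives the second alternative.

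By König's lemma, there is an infinite sequence of tickets $(\pi(i),h_i)$, each the parent of the next. Let $y\le m$ be given by Lemma 11 for $\pi$, and consider only sufficiently late times.

The proper ancestors of $y$ no longer restart, since $y$ is not deleted. So any other node that flashes while sharing a vertex with $y$ is a proper descendant of $y$. Every proper descendant is deleted by the next flash of $y$ at the latest, and therefore has a name above $m$.

*Claim 2: At all sufficiently late flash times $i$ of $y$, we have $h_i=0$.*

By Claim 1, the holder is $0$ after a step of index $m+1$. From then on, again by Claim 1, every nonzero holder is a proper descendant of $y$. When $y$ flashes, none of its proper descendants has a name below the index. So the holder is $0$ at that time.

*Claim 3: If $i<i'$ are sufficiently late consecutive flash times of $y$, then $(v,y)$ is emitted at time $i'$.*

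Take $p\in K_y(i')$. By Lemma 11, some path inside $N_y$ leads from $\pi(i)$ to $p$. By Claim 2, it starts in $R_v(i)$.

At every time from $i$ to $i'-1$, this path is in $R_v$, or in $S_x$ for a proper descendant $x$ of $y$ with $v\in I_x$. To see this, note that operations 2 and 4 hand such a set $S_x$ back to $R_v$ before replacing it. Operation 5 removes the vertex from $R_v$ only on account of a flashing proper descendant $x$. In that case $v\le m<x$, so $v\in I_x$, and the vertex lies in $K_x\subseteq S_x$.

In the step to time $i'$, all these descendants are deleted. Hence $p\in R_v$ after operation 2. This holds for all $p\in K_y(i')$, which proves the claim.

At time $i'$, operation 5 therefore removes $\pi(i')$ from $R_v$. It does not add this vertex back, because $K_v(i')\subseteq D(i')$. This contradicts $h_{i'}=0$. ∎

We can now transfer the threshold certificates from profiles to events.

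**Lemma 14.** *Let $u\in G_s^\ell$ be an idempotent $\mathcal T$-loop at $t$ of depth $m$. There is a function $\rho:[m]\to\mathbb N$ with the following properties, where an event $(v,x)$ is called rising if $v,x\le m$ and $\rho(v)<\rho(x)$:*

*(a) $u$ emits no rising event;*

*(b) every $\mathcal T$-loop $u'$ at $t$ that has depth at least $m$ and emits no rising event belongs to $G_s^\ell$.*

*Proof.* Take $(f,g)$ from Lemma 10, and put $\rho(v)=\max g(K_v\cdot u)$. All sets are taken in $t$.

(a) Suppose $u$ emits $(v,x)$ with $v,x\le m$. We use (W1) up to this step, (W2) at this step, and (1) after it. This gives $K_x\subseteq W_v\cdot u$. By Lemma 13(b) and idempotence, $K_x\cdot u\subseteq K_v\cdot u$. Thus $\rho(x)\le\rho(v)$.

(b) By Lemma 10 and factor closure, it suffices to show that $\langle uu'u\rangle\supseteq\langle u\rangle$ and that $(f,g)$ bounds $uu'u$.

For the inclusion, take $(p,p')\in\langle u\rangle$ and choose $v$ by Lemma 13(a). By (1), $K_v\subseteq K_v\cdot u'$. Hence $p'\in p\cdot uu'u$.

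For the bound, let $p'\in p\cdot u$ and $p''\in p'\cdot u'u$. Choose $v$ for $(p,p')$ by Lemma 13(a), and put
$$U=\{x\in[m]\mid\rho(x)\le\rho(v)\},\qquad W_U=\bigcup_{x\in U}W_x.$$
Neither $u$ nor $u'$ emits an event leading from $U$ to $[m]\setminus U$. By (W3) and $K'_x\subseteq W'_x$, every step of either loop satisfies $W_U\cdot a\subseteq W'_U$. Therefore $K_v\cdot uu'\subseteq W_U$.

Lemma 13(b) now gives $p''\in K_x\cdot u$ for some $x\in U$. Since $K_v\cdot u\subseteq p\cdot u$, we conclude that
$$g(p'')\le\rho(x)\le\rho(v)\le f(p).\qquad∎$$

### 4.4 Colors of cycles

A *cycle* of $\mathcal T$ is the set of transitions of a nonempty closed walk. The cycle *of a word* is the set of transitions that its run uses infinitely often.

**Lemma 15.** *All words with the same cycle $C$ have the same natural color, denoted $\chi(C)$. If $C'\subseteq C$ are cycles, then $\chi(C')\ge\chi(C)$.*

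*Proof.* Let $w$ and $w'$ have cycles $C$ and $C'\subseteq C$, and let $t$ be a state on $C'$. By Ramsey's theorem, a suffix of $w$ splits into idempotent $\mathcal T$-loops at $t$ that have the same profile and each use exactly $C$. Let $u$ be one of them. Define $u'$ in the same way for $w'$.

If $w\in L^\ell$, then $u\in G_s^\ell$ by Lemma 9. The depth of $u'$ is at least that of $u$, and every event of $u'$ is an event of $u$. Lemma 14 gives $u'\in G_s^\ell$, so $w'\in L^\ell$ by Lemma 9. The case $C'=C$ proves the first assertion. ∎

By Lemma 9, an idempotent $\mathcal T$-loop using exactly $C$ belongs to $G_s^\ell$ if and only if $\chi(C)\ge\ell$.

The *children* of a cycle $C$ are the inclusion-maximal cycles $C'\subset C$ with $\chi(C')>\chi(C)$. A *chain at $t$* is a sequence $C_0,\dots,C_j$ of cycles through $t$, where $C_0$ is the largest such cycle and each $C_{i+1}$ is a child of $C_i$. Colors increase along a chain, so $j\le k$.

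**Lemma 16.** *There are $2^{O(n^2)}$ chains at each state $t$.*

*Proof.* Let $\mathit{Ev}(C)$ be the set of events emitted on $C$. Consider a cycle $C$ and a child $C'$ through $t$. Take an idempotent $\mathcal T$-loop at $t$ that uses exactly $C'$, and let $m$ be its depth. Apply Lemma 14 with $\ell=\chi(C')$ to obtain $\rho$. Let $Y$ be the set of rising events in $\mathit{Ev}(C)$.

*The child is determined by $t$, $C$, $m$, and $Y$.* Let $C''$ be the union of all cycles through $t$ that lie in $C$, have only indices above $m$, and emit no event of $Y$. This is a cycle. Lemma 14(a) gives $C'\subseteq C''$, and Lemma 14(b) gives $\chi(C'')\ge\chi(C')$. By maximality, $C''=C'$.

*The set $Y$ is determined by $C$, $m$, and its row and column sums.* These sums count the pairs of $Y$ with each given first or second component. Give $(v,x)\in \mathit{Ev}(C)\cap[m]^2$ the weight $\rho(x)-\rho(v)-\frac12$. The pairs of $Y$ have positive weight, and all others have negative weight. So $Y$ is the unique subset of maximum weight. The weight of a subset depends only on its row and column sums. Thus no other subset of $\mathit{Ev}(C)\cap[m]^2$ has the same sums.

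Writing $m$ and the $2m$ sums in unary, we can therefore describe $C'$, given $t$ and $C$, with $O(n+|Y|)$ bits.

Finally, $Y\subseteq \mathit{Ev}(C)\setminus \mathit{Ev}(C')$. Along a chain, the sets $Y$ are thus pairwise disjoint subsets of $[4n]^2$. The whole chain is described with $O(kn+n^2)=O(n^2)$ bits. ∎

### 4.5 Procedure to translate NBA into naturally colored DPA

The last step adapts the alternating cycle decomposition [11] from acceptance to colors. Fix a cyclic order on the children of every cycle. A chain at $t$ is *maximal* if its last cycle has no child through $t$.

The states of the DPA are the pairs of a state $t$ of $\mathcal T$ and a maximal chain $C_0,\dots,C_j$ at $t$. If $t$ lies on no cycle, its chain is empty. The initial state pairs the initial state of $\mathcal T$ with any such chain. Suppose $\mathcal T$ takes a transition $\tau$ from $t$ to $t'$.

- If no cycle of the chain contains $\tau$, emit color $0$ and choose a fixed maximal chain at $t'$.
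- Otherwise, let $i$ be largest with $\tau\in C_i$; we call $i$ the *level* of the step. Emit $\chi(C_i)$ and keep $C_0,\dots,C_i$. If $i<j$ and $C_i$ has a child through $t'$, append the first such child after $C_{i+1}$ in cyclic order, with $C_{i+1}$ itself considered last. Extend the result to a maximal chain at $t'$ in a fixed way.

**Theorem 17.** *Every NBA with $n$ states, over any finite alphabet, has a naturally colored DPA with $2^{O(n^2)}$ states. Each of its levels has a DCA with $2^{O(n^2)}$ states. The constants do not depend on the alphabet.*

*Proof.* The size bound follows from the size of $\mathcal T$ and Lemma 16.

Let $C$ be the cycle of a word $w$. Eventually every transition taken by $\mathcal T$ lies in $C\subseteq C_0$. Let $i$ be the least level occurring infinitely often. Then $C_0,\dots,C_i$ are eventually fixed, $C\subseteq C_i$, and the dominating color of $w$ is $\chi(C_i)$. By Lemma 15, $\chi(C)\ge\chi(C_i)$.

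Suppose the inequality is strict. Then $C$ lies in a child $C'$ of $C_i$. All late states of $\mathcal T$ lie on $C'$, so all late chains extend beyond $C_i$. Their entry $C_{i+1}$ changes only in steps of level $i$. In these steps it advances in cyclic order and never skips $C'$. Hence it eventually equals $C'$, after which no step has level $i$. This contradicts the choice of $i$.

So the dominating color of $w$ is $\chi(C)$, its natural color. A DCA for $L^\ell$ is obtained by replacing colors at least $\ell$ by $2$ and all other colors by $1$. ∎

Theorems 7 and 17 show that the worst-case size is $2^{\Theta(n^2)}$, both for naturally colored DPAs and for DCAs recognizing a single level.

**Corollary 18.** *Every weak alternating automaton with $n$ states, and every LTL or LDL formula of size $n$, has a naturally colored DPA with $2^{2^{O(n)}}$ states.*

*Proof.* Such a formula has an equivalent weak alternating automaton with $O(n)$ states [15]. The Miyano–Hayashi construction [14] turns it into an NBA with $2^{O(n)}$ states. Apply Theorem 17. ∎

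## 5 Related Works

Ordinary determinization of Büchi automata costs $2^{\Theta(n\log n)}$ states [5, 6, 7]. A naturally colored DPA is in particular a DPA, so it inherits this lower bound. We know of no stronger earlier lower bound in terms of the NBA. Ehlers and Schewe [2] already noted that the color of a run can differ from the natural color.

The closest work is that of Bohn and Löding [4]. They define the *precise DPA* of a language by analyzing its loops, and Definition 8 is a variant of their analysis. They construct this DPA from the syntactic family of right congruences, at a cost exponential only in the number of colors.

**Lower bounds.** Bohn and Löding show that the precise DPA can be exponentially larger than a minimal DPA. This concerns one particular coloring of finite prefixes. Their example is a deterministic Büchi language, for which every deterministic Büchi automaton is naturally colored. Theorem 7 constrains only dominating colors, so it covers every way of delaying or rearranging the outputs.

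Kuperberg and Skrzypczak [8] separate deterministic from history-deterministic co-Büchi automata exponentially. Their result does not exceed Safra's bound in the size of an NBA. Indeed, when the language of an NBA is itself co-Büchi, it has a DCA with $2^{O(n)}$ states [9]. Theorem 7 shows that the co-Büchi *levels* of its language behave differently.

**Upper bounds.** The constructions in [3, Prop. 4.2] and [4] are products with one component per level. If each component stores a transition profile, such a product has $2^{O(kn^2)}$ states, and $k$ can be linear in $n$. Theorem 17 has no dependence on $k$.

**Techniques.** Transition profiles and their Ramsey factorizations are classical [17]. Using relations as letters follows Yan [13]. Lemma 10 draws on the rankings of Kupferman and Vardi [16]. Column trees borrow restarts from Safra [5] and age-ordered names from Piterman [6], but they split nodes by equality of columns. Recovering a threshold set from its sums is Chow's argument [12]. The round-robin construction of Section 4.5 is due to Casares, Colcombet, and Fijalkow [11]; what is new there is the bound on its size in Lemma 16.

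## 6 Conclusion

The worst-case cost of translating an $n$-state NBA into a naturally colored DPA is $2^{\Theta(n^2)}$. Four colors and six letters already force this cost, and no number of colors or letters raises it. For LTL and LDL, exact natural colors are therefore available at doubly exponential size.

Two restrictions of the lower bound remain. First, it uses four natural colors, and we do not know the cost for three. Second, it is measured in the size of an NBA for the language alone. The translation of [1] also has an NBA for the complement at its disposal. Theorem 17 applies in that setting, but we leave open whether it is tight in the combined size of the two automata.

## References

1. R. Ehlers and A. Khalimov. A naturally-colored translation from LTL to parity and COCOA. *LICS*, 2026. arXiv:2410.01021.
2. R. Ehlers and S. Schewe. Natural colors of infinite words. *FSTTCS*, 2022.
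3. R. Ehlers. How concise are chains of co-Büchi automata? arXiv:2603.19806, 2026.
4. L. Bohn and C. Löding. Constructing deterministic parity automata from positive and negative examples. *TheoretiCS*, 2024.
5. S. Safra. On the complexity of ω-automata. *FOCS*, 1988.
6. N. Piterman. From nondeterministic Büchi and Streett automata to deterministic parity automata. *Logical Methods in Computer Science*, 2007.
7. C. Löding. Optimal bounds for transformations of ω-automata. *FSTTCS*, 1999.
8. D. Kuperberg and M. Skrzypczak. On determinisation of good-for-games automata. *ICALP*, 2015.
9. U. Boker and O. Kupferman. Translating to co-Büchi made tight, unified, and useful. *ACM Transactions on Computational Logic*, 2012.
10. A. Pajor. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.
11. A. Casares, T. Colcombet, and N. Fijalkow. Optimal transformations of games and automata using Muller conditions. *ICALP*, 2021.
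12. C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.
13. Q. Yan. Lower bounds for complementation of ω-automata via the full automata technique. *Logical Methods in Computer Science*, 2008.
14. S. Miyano and T. Hayashi. Alternating finite automata on ω-words. *Theoretical Computer Science*, 1984.
15. P. Faymonville and M. Zimmermann. Parametric linear dynamic logic. *Information and Computation*, 2017.
16. O. Kupferman and M. Y. Vardi. Weak alternating automata are not that weak. *ACM Transactions on Computational Logic*, 2001.
17. A. P. Sistla, M. Y. Vardi, and P. Wolper. The complementation problem for Büchi automata with applications to temporal logic. *Theoretical Computer Science*, 1987.
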